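\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{\bf A Short Proof of the Inductive Bias of\\ Adversarial Training on Separable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many linear classifiers fit a separable dataset, and adversarial training selects one of them. Li, Fang, Xu and Zhao (2019) identified this classifier for gradient descent on the exponential loss. Their main theorem states that, under $\ell_2$-norm perturbations of a suitable size, $T$ iterations reach the maximum margin direction up to an error of $\tilde\cO(1/\sqrt T)$. We prove this theorem in about half a page. Hoeffding's lemma shows that the reciprocal of the adversarial risk grows at least linearly, and a single support vector turns a small risk into a small angle. The argument allows larger stepsizes and improves the error to $\tilde\cO(1/T)$. We also give a short proof of their second result, convergence at rate $\cO(\log n/\log t)$ to the maximum mixed-norm margin direction under $\ell_q$-norm perturbations. This proof covers every $q\in[1,\infty]$ and the whole original range of stepsizes.
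\end{abstract}

\section{Introduction}

When a model can fit its training data in many ways, the training algorithm decides which fit is returned. The best understood example of this implicit bias is linear classification of separable data. There, gradient descent approaches the maximum margin direction, but only at a logarithmic rate \citep{soudry}.

Adversarial training \citep{madry} replaces each sample by its worst perturbation before taking a gradient step. \citet{li} showed that the resulting method, gradient descent based adversarial training (GDAT), differs from clean training in two ways. Perturbations in $\ell_2$-norm keep the limiting direction and can make the convergence polynomially fast. Perturbations in $\ell_q$-norm move the limit to the maximum margin direction of the perturbed data.

Their proof of the first result has five stages: a bound on the Hessian, a descent lemma proved by contradiction, a risk bound by comparison with a reference point, a uniform bound on the part of the iterate orthogonal to the limit, and a lower bound on the norm of the iterate. This leads us to ask
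\begin{center}
\textit{\textbf{How much must be known about the trajectory of GDAT\\ in order to determine its direction?}}
\end{center}
For $\ell_2$-norm perturbations, the final value of the risk is enough. For $\ell_q$-norm perturbations, it is enough that the steps stay bounded.

\medskip
\noindent{\bf Main Contributions.} We reprove both directional convergence theorems of \citet{li}, under weaker hypotheses and with explicit constants.
\begin{itemize}
\item For $\ell_2$-norm perturbations (Theorem~\ref{thm:l2}, which contains their main theorem), one scalar recursion replaces the first three stages above. The last two stages are not needed: we evaluate the final classifier at one support vector.
\item For $\ell_q$-norm perturbations (Theorem~\ref{thm:lq}), a one-line inequality confines the iterates to a paraboloid around the limiting direction. We need neither a rate for the risk nor its monotonicity, and we do not smooth the $\ell_1$- or $\ell_\infty$-norm.
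\end{itemize}
Apart from elementary convexity, the only result used without proof is Hoeffding's lemma.

\medskip
\noindent{\bf Paper Organization.} Section~\ref{sec:background} describes the algorithm and earlier work. Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} comments on their scope. Appendices~\ref{app:l2} and~\ref{app:lq} contain the complete proofs and are independent of each other.

\medskip
\noindent{\bf Notations.} A norm without a subscript is Euclidean. The exponents $p,q\in[1,\infty]$ satisfy $1/p+1/q=1$. We write $\overline\theta=\theta/\norm\theta$, and logarithms are natural.

\section{Background}\label{sec:background}

Let $(x_1,y_1),\dots,(x_n,y_n)\in\mathbb R^d\times\{-1,+1\}$ be linearly separable with $\norm{x_i}\le1$, and put $z_i=y_ix_i$. For the perturbation set $\Delta=\{\delta:\norm\delta_q\le c\}$, the adversarial risk under the exponential loss is
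\[
L(\theta)=\frac1n\sum_{i=1}^n\max_{\delta\in\Delta}e^{-\inner{z_i+\delta}{\theta}}
=\frac1n\sum_{i=1}^n e^{-\inner{z_i}{\theta}+c\norm\theta_p}.
\]
GDAT starts at $\theta^0=0$. At time $t$ it picks $\delta_t\in\Delta$ minimizing $\inner{\delta}{\theta^t}$, replaces each $x_i$ by $x_i+y_i\delta_t$, and takes a gradient step of size $\eta_t$ on the perturbed samples. As in \citet{li}, the first step uses $\delta_0=0$ and $\eta_0=1$, and $\eta_t=\eta>0$ afterwards. With $L_t=L(\theta^t)$, the update is
\begin{equation}\label{eq:update}
\theta^{t+1}=\theta^t+a_tv_t,\qquad a_t=\eta_tL_t,\qquad v_t=\sum_{i=1}^n\pi_i^tz_i+\delta_t,
\end{equation}
where $\pi^t$ is the probability vector with $\pi^t_i\propto e^{-\inner{z_i}{\theta^t}}$.

For $\ell_2$-norm perturbations, the closest work besides \citet{li} is that of \citet{charles} on the logistic loss. They derive an $\cO(\log^2t/t)$ risk bound from a Hessian estimate and the analysis of smooth gradient descent, with a stepsize that vanishes as $c$ approaches the margin. They then note that a risk of order $1/n$ certifies margin $c$, and we use this observation. Both papers keep the iterates away from the origin by the perceptron argument of \citet{novikoff}, as we do. The quantity $\alpha$ below comes from \citet{ji19}, and the smoothness of the logarithm of the clean risk is exploited by \citet{ji21}. Our recursion for $1/L_t$ is a discrete form of a known estimate for clean gradient flow; see, for example, \citet{bao}.

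For general $q$, \citet{tsilivis} treat steepest descent in continuous time. The closest work is that of \citet{feng}, who build on \citet{wu} to handle the logistic loss with any constant stepsize. They split the iterate into its parts along and orthogonal to the limit. We use the same splitting, and our lower bound on the first part is their argument. They control the second part through a moving sequence of comparison points and cumulative loss estimates. We replace that step by the pointwise inequality \eqref{eq:key}, which rests on the margin duality used by \citet{ji18}. Unlike the logistic loss, the exponential loss has an unbounded derivative, so we must also show that the steps stay bounded. For this we use the classical distance inequality for subgradient steps \citep{shor}, with a reference point that is changed along the way, in the spirit of last-iterate analyses such as \citet{zamani}.

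\section{Theoretical Results}\label{sec:theory}

We first recall the relevant margins.

\begin{definition}
The $\ell_q$-norm margin is $\gamma_q=\max_{\norm\theta_p=1}\min_i\inner{z_i}{\theta}$. For $0\le c<\gamma_q$, the robust margin is
\[
\gamma=\max_{\norm\theta=1}\Big(\min_i\inner{z_i}{\theta}-c\norm\theta_p\Big)\in(0,1],
\]
and $u$ denotes the maximizer.
\end{definition}

In the notation of \citet{li}, $\gamma=\gamma_{2,q}$ and $u=u_{2,q}$, the maximum mixed-norm margin direction. For $q=2$ we have $\gamma=\gamma_2-c$, and $u$ is the usual maximum margin direction $u_2$. We assume $0\le c<\gamma_q$ throughout.

Two inequalities are common to both proofs. First, $\inner{\delta_t}{u}\ge-c\norm u_p$, so
\begin{equation}\label{eq:progress}
\norm{v_t}\ge\inner{v_t}{u}\ge\gamma .
\end{equation}
Hence $\theta^t$ makes an acute angle with $u$ for all $t\ge1$. If $d=1$, this already gives $\overline\theta^t=u$, so we assume $d\ge2$.

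Second, Hoeffding's lemma \citep{hoeffding} states that $\log\mathbb Ee^X\le\mathbb EX+B^2/2$ for every random variable with $|X|\le B$. Given $h\in\mathbb R^d$, apply it to $X=-\inner{z_i}{h}$ with $i$ drawn from $\pi^t$. This gives
\begin{equation}\label{eq:hoeffding}
\log\frac{L(\theta^t+h)}{L_t}\le-\inner{v_t-\delta_t}{h}+\frac{\norm h^2}{2}+c\norm{\theta^t+h}_p-c\norm{\theta^t}_p .
\end{equation}

\subsection{Perturbations Bounded in $\ell_2$-Norm}\label{sec:l2}

\noindent{\bf Adversarial Risk Convergence.} When $q=2$, the iterates after the first step have norm greater than $c$. There the term $c\norm\theta$ contributes a second-order error of at most $\norm h^2/2$ to \eqref{eq:hoeffding}, and each step increases $1/L_t$ by at least a fixed amount.

\begin{lemma}\label{lem:risk}
Let $q=2$ and $\eta\le1/(2+2c)$. Then $L_t\le 2/(\eta\gamma^2t)$ for all $t\ge1$.
\end{lemma}

\citet{li} require $\eta\le\frac{\gamma_2/e}{(1+c)^3\gamma_2+2c(1+c)}$. This is at most $\frac1{e(1+c)^3}$, so all of their stepsizes are covered.

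\medskip
\noindent{\bf Parameter Convergence.} Call $z_i$ a support vector if $\inner{z_i}{u_2}=\gamma_2$, and set
\[
\alpha=\min_{\norm\xi=1,\ \xi\perp u_2}\ \max\big\{\inner{z_i}{\xi}: z_i\text{ is a support vector}\big\}.
\]
Once the risk is at most $1/n$, the classifier has margin at least $c$. On the other hand, tilting $u_2$ by an acute angle $\phi$ costs at least $\alpha\sin\phi$ in margin. The main theorem follows by comparing the two.

\begin{theorem}[Fast Directional Convergence]\label{thm:l2}
Let $q=2$ and $\eta\le1/(2+2c)$, and let $\phi$ be the angle between $\theta^T$ and $u_2$. If $\eta T(\gamma_2-c)^2\ge2n$, then
\begin{equation}\label{eq:angle}
\gamma_2(1-\cos\phi)+\alpha\sin\phi\le\gamma_2-c .
\end{equation}
Consequently, if $\alpha>0$, $T\ge2$ and $\gamma_2-c=\big(n^{1+1/\alpha}\log T/(\eta T)\big)^{1/2}$, then
\begin{equation}\label{eq:main}
1-\inner{\overline\theta^T}{u_2}\le\frac{n^{(1+1/\alpha)/2}K\log T}{\sqrt{\eta T}},\qquad\text{where } K=20+\frac{1+\log n}{\alpha}.
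\end{equation}
\end{theorem}

The bound \eqref{eq:main} is the main theorem of \citet{li}, with their constant $K$ and with $1$ as the constant hidden in their $\cO(\cdot)$. Their proof has $\log^2T$ in place of $\log T$ in the choice of $c$. Our proof applies to that choice without change.

Inequality \eqref{eq:angle} says more than \eqref{eq:main}. Since $1-\cos\phi\le\sin^2\phi$, the error is at most $(\gamma_2-c)^2/\alpha^2$, which is $\tilde\cO(1/T)$ for the same $c$. The choice $\gamma_2-c=\sqrt{2n/(\eta T)}$ gives
\[
1-\inner{\overline\theta^T}{u_2}\le\frac{2n}{\alpha^2\eta T},
\]
with no logarithm and no factor $n^{1/\alpha}$.

\subsection{Perturbations Bounded in $\ell_q$-Norm}\label{sec:lq}

Now let $q\in[1,\infty]$. Put $\rho=\max_{\delta\in\Delta}\norm\delta$ and $R=1+\rho$, so that $\norm{v_t}\le R$ and $c\norm h_p\le\rho\norm h$ for all $h$. We assume
\begin{equation}\label{eq:stepsize}
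\eta\le\min\{1,1/M\},\qquad M=\Big(R^2+\frac{0.9\,d\rho}{\gamma}\Big)e^{\rho-\gamma^2}.
\end{equation}
For $1<q<\infty$, \citet{li} impose the same condition with $M$ replaced by
\[
M_p=\Big((1+c\sqrt d)^2+\frac{c(p-1)}{\gamma}\,d^{\frac32+\frac1{2p-2}}\Big)e^{c\sqrt d-\gamma^2}.
\]
We have $\rho\le c\sqrt d$, and $e^x\ge ex$ gives $(p-1)d^{1/(2p-2)}\ge\frac e2\log d>0.9$. Thus $M\le M_p$, and again all of their stepsizes are covered.

\medskip
\noindent{\bf Boundedness of the Adversarial Risk.} The following is the only upper bound on the risk that we need.

\begin{lemma}\label{lem:bounded}
Under \eqref{eq:stepsize}, $a_tR^2\le2$ for all $t\ge1$.
\end{lemma}

\noindent{\bf Parameter Convergence.} Write $\theta^t=s_tu+\theta^t_\perp$ with $\theta_\perp^t\perp u$. The proof shows that $\inner{v_t}{\theta^t_\perp}\le\log n$, however large the iterate is. As a result, $\norm{\theta^t_\perp}^2$ grows at most linearly in $s_t$.

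\begin{theorem}[Directional Convergence for General $q$]\label{thm:lq}
Let $q\in[1,\infty]$ and assume \eqref{eq:stepsize}. For all $t\ge1$,
\[
1-\inner{\overline\theta^t}{u}\le\frac{1+\log n}{\log(1+\eta\gamma^2t/n)} .
\]
\end{theorem}

For $t\ge n^2/(\eta^2\gamma^4)$ the right side is at most $2(1+\log n)/\log t$, which is the rate $\cO(\log n/\log t)$ of \citet{li}.

Avoiding the Hessian also closes a gap. The Hessian of $\norm\theta_p$ involves $|\theta_j|^{p-2}$, which is unbounded near the coordinate hyperplanes when $p<2$. The Hessian estimate in the original proof therefore does not hold for $q>2$. For $q\in\{1,\infty\}$, the original argument treats a smoothed problem and passes to the limit informally. Theorem~\ref{thm:lq} applies to GDAT itself in all these cases, with any choice of the minimizers $\delta_t$ for $t\ge1$.

\section{Discussions}\label{sec:discussion}

Theorem~\ref{thm:l2} isolates the reason for the speed-up under $\ell_2$-norm perturbations. The whole sublevel set $\{L\le1/n\}$ lies in a cone around $u_2$ whose angle is of order $(\gamma_2-c)/\alpha$. Any algorithm that reaches this set has the same directional guarantee, and GDAT reaches it in $\lceil 2n/(\eta(\gamma_2-c)^2)\rceil$ steps.

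Theorem~\ref{thm:lq} recovers the original rate, and we do not claim that this rate is sharp. For the logistic loss and $q=\infty$, \citet{feng} obtain the faster rate $\norm{\overline\theta^t-u}=\cO(\log\log t/\log t)$, with a data-dependent constant, by a more refined argument. It would be interesting to have a short proof of that rate as well.

\appendix

\section{Proofs for Section~\ref{sec:l2}}\label{app:l2}

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
The first iterate is $\theta^1=v_0=\frac1n\sum_iz_i$. By \eqref{eq:hoeffding} and $c<1$,
\[
\log L_1\le c\norm{\theta^1}-\tfrac12\norm{\theta^1}^2\le\tfrac12c^2\le\log(1+c),
\]
so $a_1\le1/2$. For $t\ge1$, \eqref{eq:progress} gives $\norm{\theta^t}\ge\inner{\theta^t}{u_2}\ge\inner{\theta^1}{u_2}\ge\gamma_2>c$. Since $\delta_t=-c\,\overline\theta^t$, it follows that
\[
c\norm{\theta^t+h}-c\norm{\theta^t}\le c\,\frac{\norm{\theta^t+h}^2-\norm{\theta^t}^2}{2\norm{\theta^t}}\le-\inner{\delta_t}{h}+\frac{\norm h^2}2 .
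\]
Insert this in \eqref{eq:hoeffding} with $h=a_tv_t$. If $a_t\le1/2$, we get
\[
\log\frac{L_t}{L_{t+1}}\ge a_t(1-a_t)\norm{v_t}^2\ge\frac{\eta\gamma^2L_t}{2}.
\]
Then $a_{t+1}\le a_t$, so by induction this holds for all $t\ge1$. Using $e^x\ge1+x$, we obtain $1/L_{t+1}\ge1/L_t+\eta\gamma^2/2$. As $1/L_1\ge2\eta\ge\eta\gamma^2/2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l2}]
If $\eta T\gamma^2\ge2n$, Lemma~\ref{lem:risk} gives $nL_T\le1$. Each term of this sum is then at most $1$, that is, $\inner{z_i}{\overline\theta^T}\ge c$ for all $i$. Write $\overline\theta^T=u_2\cos\phi-\xi\sin\phi$ with a unit vector $\xi\perp u_2$, and take a support vector $z_j$ with $\inner{z_j}{\xi}\ge\alpha$. Then
\[
c\le\inner{z_j}{\overline\theta^T}\le\gamma_2\cos\phi-\alpha\sin\phi ,
\]
which is \eqref{eq:angle}.

For \eqref{eq:main}, if $T\ge8$ then $\eta T\gamma^2\ge n\log T\ge2n$. Since $\phi$ is acute, \eqref{eq:angle} gives $1-\cos\phi\le\sin\phi\le\gamma/\alpha\le K\gamma$, and this is at most the right side of \eqref{eq:main}. If $2\le T\le7$, that right side exceeds $2$.
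\end{proof}

\section{Proofs for Section~\ref{sec:lq}}\label{app:lq}

For any $w\in\mathbb R^d$, using $\delta_t$ in place of the worst perturbation for $w$ gives $L(w)\ge L_t\sum_i\pi_i^te^{\inner{z_i+\delta_t}{\theta^t-w}}$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\inner{v_t}{\theta^t-w}\le\log\big(L(w)/L_t\big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:bounded}]
Put $b_t=a_tR^2/2$ and $b=b_1$, so that $b_t/b=L_t/L_1$ for $t\ge1$. We must show that $b_t\le1$. The triangle inequality for $\norm\cdot_p$ gives
\begin{equation}\label{eq:shift}
L(\theta+\lambda u)\le e^{-\gamma\lambda}L(\theta)\qquad\text{for all }\theta\text{ and all }\lambda\ge0.
\end{equation}

\emph{Step 1: a point of small risk stays nearby.} We claim that if $b_1,\dots,b_{t-1}\le1$, then some $w$ satisfies
\[
\norm{\theta^t-w}\le b/\gamma\qquad\text{and}\qquad L(w)\le e^{-b}L_1 .
\]
For $t=1$, take $w=\theta^1+(b/\gamma)u$. Suppose that $w$ works at time $t$ and that $b_t\le1$. We may assume $\log(L_t/L(w))\ge b_t$. Indeed, if $b_t\le b$, we can replace $w$ by $\theta^t+(b/\gamma)u$, by \eqref{eq:shift}. If $b<b_t\le1$, then already $\log(L_t/L(w))\ge\log(b_t/b)+b\ge b_t$. Now \eqref{eq:jensen} gives
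\[
\norm{\theta^{t+1}-w}^2\le\norm{\theta^t-w}^2-2a_tb_t+a_t^2R^2=\norm{\theta^t-w}^2 ,
\]
so $w$ works at time $t+1$, and the claim is proved. By \eqref{eq:jensen} again, $\log(L_t/L(w))\le b\norm{v_t}/\gamma$. Therefore
\begin{equation}\label{eq:near}
b_t\le b\exp\big(b\norm{v_t}/\gamma-b\big)\qquad\text{whenever }b_1,\dots,b_{t-1}\le1 .
\end{equation}
For stepsizes so small that $b\le\gamma/R$, this finishes the proof, since $be^{1-b}\le1$. The remaining step serves only to reach the full range \eqref{eq:stepsize}.

\emph{Step 2: the constants.} Apply \eqref{eq:shift} with $\lambda=s_1\ge\gamma$, and then \eqref{eq:hoeffding} with $t=0$ and $h=\theta^1_\perp$. Since $\inner{v_0}{h}=\norm h^2\le1$, this gives $L_1\le e^{-\gamma^2}L(\theta^1_\perp)\le e^{\rho-\gamma^2}$. Hence \eqref{eq:stepsize} implies $1.8\,d\rho\,b/(\gamma R^2)\le1-2b$. For any $m>0$, \eqref{eq:near} then shows that, if $b_1,\dots,b_{t-1}\le1$,
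\begin{equation}\label{eq:m}
R^2\norm{v_t}\le1.8\,m\,d\rho\quad\Longrightarrow\quad b_t\le be^{m-(2m+1)b}\le\frac{e^{m-1}}{2m+1}.
\end{equation}

Suppose $\rho\ge1/4$. From $c<\gamma_q\le\norm{z_1}_q$ we get $\rho\le\sqrt d$: if $q\ge2$ then $c\le1$, and if $q\le2$ then $\rho=c\le\sqrt d$. The inequality $(1+\rho)^3\le5d\rho$ holds at $\rho=1/4$ and at $\rho=\sqrt d$ because $d\ge2$, and it holds in between by convexity. So \eqref{eq:m} applies with $m=2.8$, and by induction $b_t\le e^{1.8}/6.6<1$ for all $t\ge1$.

Suppose $\rho<1/4$. We show by induction that $a_t\le1$, which implies $b_t<1$. This holds for $t=1$ since $2b\le1$. If it holds up to time $t$, then \eqref{eq:hoeffding} with $h=a_tv_t$ gives
\[
\log(a_{t+1}/a_t)\le a_t\big(2\rho\norm{v_t}-\tfrac12\norm{v_t}^2\big)\le2\rho^2 .
\]
If $\norm{v_t}\ge4\rho$, then $a_{t+1}\le a_t$. Otherwise $R^2\norm{v_t}\le6.25\rho$, and \eqref{eq:m} with $m=1.8$ gives $b_t\le e^{0.8}/4.6<1/2$. In that case $a_{t+1}\le e^{2\rho^2}/(1+\rho)^2\le1$.
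\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lq}]
Let $\mathcal K=\mathrm{conv}\{z_1,\dots,z_n\}+\Delta$, so that $\min_{w\in\mathcal K}\inner w\theta=\min_i\inner{z_i}{\theta}-c\norm\theta_p$. Its point $w^*$ of least norm satisfies $\inner{w}{w^*}\ge\norm{w^*}^2$ for all $w\in\mathcal K$. Hence $\gamma\ge\norm{w^*}\ge\inner{w^*}{u}\ge\gamma$, which forces $w^*=\gamma u$. In particular, $u$ is unique and $\gamma u\in\mathcal K$. Keeping only the largest term of $L_t$, we conclude that
\begin{equation}\label{eq:lower}
L_t\ge e^{-\gamma s_t}/n .
\end{equation}

By \eqref{eq:progress}, $s_{t+1}-s_t\ge\gamma a_t$, so $s_t\ge0$. Combining \eqref{eq:jensen} at $w=0$ with \eqref{eq:progress} and \eqref{eq:lower} gives
\begin{equation}\label{eq:key}
\inner{v_t}{\theta^t_\perp}=\inner{v_t}{\theta^t}-s_t\inner{v_t}{u}\le-\log L_t-\gamma s_t\le\log n .
\end{equation}
We have $a_t\norm{v_t}^2\le2$, by Lemma~\ref{lem:bounded} for $t\ge1$ and directly for $t=0$. Thus
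\[
\norm{\theta^{t+1}_\perp}^2-\norm{\theta^t_\perp}^2\le2a_t\log n+a_t^2\norm{v_t}^2\le\frac{2(1+\log n)}{\gamma}\,(s_{t+1}-s_t).
\]
Summing gives $\norm{\theta^t_\perp}^2\le2(1+\log n)s_t/\gamma$. Since $(1+x)^{-1/2}\ge1-x/2$, for $t\ge1$ we get
\[
1-\inner{\overline\theta^t}{u}\le\frac{\norm{\theta^t_\perp}^2}{2s_t^2}\le\frac{1+\log n}{\gamma s_t}.
\]
Finally, \eqref{eq:lower} and $\eta_t\ge\eta$ give $e^{\gamma s_{t+1}}\ge e^{\gamma s_t}(1+\gamma^2a_t)\ge e^{\gamma s_t}+\eta\gamma^2/n$. Therefore $\gamma s_t\ge\log(1+\eta\gamma^2t/n)$.
\end{proof}

\end{document}
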